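# Certifying a Fast Adaptive Unknown Input Observer with One Identity: A Short Proof of the Enhanced LMI Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohite, Sheikh and Wagh gave a linear matrix inequality (LMI) under which a fast adaptive unknown input observer (FAUIO) estimates states, sensor faults and actuator faults with an $\mathcal H_\infty$ error bound. Their setting is a globally Lipschitz system with linear outputs and a square-integrable actuator fault derivative. This note gives a short, self-contained proof of their theorem, with the same LMI, gains and attenuation level. At one explicit vector, the quadratic form of the LMI equals the left-hand side of the required dissipation inequality. No Young inequality, Schur complement or multiplier structure is needed. The same identity proves a corrected version of their extension to disturbances that are square integrable together with their derivatives. An example shows that the extension needs a correction.

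## 1. Introduction

Model-based fault estimation reconstructs unknown actuator and sensor faults from the inputs and outputs of a plant. Two tools for this task are the fast adaptive law of [2] and the FAUIO of [3]. Mohite, Sheikh and Wagh [1] combined them for Lipschitz systems. Their main result, [1, Theorem 1], obtains the observer gains from an LMI imposed at the vertices of a box.

The proof in [1] first forms the closed-loop matrices, in which the two unknown gains multiply each other. It bounds that product by the variant of Young's inequality from [4]. It then expands the nonlinearity as in [5], introduces a structured matrix multiplier, and applies the Young variant again. A Schur complement converts the resulting nonlinear matrix inequality into the LMI. The subsequent observer designs [6, 7] also rely on Young inequalities, and we know of no other proof of the theorem.

This note starts from the LMI and evaluates it on the signals of the observer. The approach has two steps:

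1. The output injection and the nonlinear increments are kept as separate vectors $v$ and $w$, so that the product of the gains never appears.
2. The quadratic form of the LMI is evaluated at the vector made of the estimation error, $v$, $w$ and the fault derivative. Every multiplier term is then zero.

The underlying principle is classical. Multiplier terms that vanish on the system constraints are the easy direction of Finsler's lemma, as used by de Oliveira and Skelton [8] and, for observers, in [9]. Keeping a nonlinear increment as a coordinate is familiar from the circle-criterion observers of Arcak and Kokotović [10]. The observer, the Lyapunov function and the LMI are those of [1].

The contributions are the following:

- **I)** A proof of [1, Theorem 1] in which one identity replaces both Young estimates, the intermediate matrix inequalities and the Schur complement.
- **II)** A proof, by the same identity, of a corrected form of the disturbance extension [1, Theorem 2], and a counterexample to its printed sign.

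Section 2 proves two elementary lemmas, and Section 3 proves the main theorem. Section 4 treats disturbances, Section 5 gives the example, and Section 6 concludes.

**Notations:**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{\mathcal L_2}$ is the norm of $\mathcal L_2[0,\infty)$, and $e_0=e(0)$.
- $\mathbb I$ and $\mathbb O$ are identity and zero matrices, and $\star$ marks a block determined by symmetry.
- $\operatorname{col}$ stacks its arguments vertically, and $\operatorname{He}(S)=S+S^\top$.
- Inequalities between symmetric matrices refer to definiteness.
- Identities involving time derivatives hold almost everywhere.

## 2. Preliminaries

**Definition 1.** An error system with state $e$ and input $d$ is *$\mathcal H_\infty$ asymptotically stable with level $\sqrt\mu$* if it is globally exponentially stable for $d=0$ and there is $\nu>0$ such that, for every $e_0$ and every $d\in\mathcal L_2$, we have $e(t)\to0$ and
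$$
\|e\|_{\mathcal L_2}^2\le \nu\|e_0\|^2+\mu\|d\|_{\mathcal L_2}^2. \tag{1}
$$

Inequality (1) is the $\mathcal H_\infty$ criterion of [1]. The next two facts are standard. The first is the decomposition of [5], and the second is the usual dissipation argument [11].

**Lemma 1.** *Suppose that, for each $j$, all difference quotients of $h:\mathbb R^{\bar n}\to\mathbb R$ in its $j$th variable lie in an interval $I_j$. Then for all $z,\hat z$ there are $h_j\in I_j$ with $h(z)-h(\hat z)=\sum_j h_j(z_j-\hat z_j)$.*

*Proof.* Pass from $\hat z$ to $z$ one coordinate at a time. Let $h_j$ be the difference quotient of the $j$th step, or any point of $I_j$ if $z_j=\hat z_j$. ∎

**Lemma 2.** *Let $V=e^\top Pe$ with $P>0$. If every solution satisfies*
$$
\dot V+\|e\|^2-\mu\|d\|^2\le0, \tag{2}
$$
*then Definition 1 holds with $\nu=\lambda_{\max}(P)$.*

*Proof.* Integrating (2) and using $0\le V\le\nu\|e\|^2$ gives (1). Also $\dot V\le-V/\nu+\mu\|d\|^2$, so
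$$
V(t)\le \exp\!\big(-(t-\tau)/\nu\big)V(\tau)+\mu\int_\tau^t\|d\|^2,\qquad 0\le\tau\le t.
$$
With $\tau=0$, this shows that $V$ is bounded, and that it decays exponentially when $d=0$. With $\tau=t/2$, it then gives $V(t)\to0$. ∎

## 3. The FAUIO without disturbances

### 3.1. Problem statement

The plant is
$$
\dot x=Ax+Bu+Gg(x)+E_ff_a,\qquad y=Cx+D_ff_s. \tag{3}
$$
Here $f_a$ and $f_s$ are the actuator and sensor faults, and $u$ and $f_s$ are locally integrable. The nonlinearity is $g(x)=\operatorname{col}(g_1(H_1x),\dots,g_m(H_mx))$, with $H_i\in\mathbb R^{\bar n\times n}$.

**Assumption 1.** The difference quotients of $g_i$ in its $j$th variable lie in a bounded interval $[\underline g_{ij},\bar g_{ij}]$. Such intervals exist exactly when the $g_i$ are globally Lipschitz.

**Assumption 2.** The fault $f_a$ is locally absolutely continuous and $\dot f_a\in\mathcal L_2$.

Let $\mathcal G$ be the box $\prod_{i,j}[\underline g_{ij},\bar g_{ij}]$. Put $\zeta=\operatorname{col}(x,f_s)$, $\mathcal T=[\mathbb I\ \ \mathbb O]$, $A_\zeta=[A\ \ \mathbb O]$ and $\bar C=[C\ \ D_f]$. Fix $\beta>0$ and matrices $L_1,F$ with
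$$
L_1\mathcal T+F\bar C=\mathbb I. \tag{4}
$$
They exist when $D_f$ has full column rank, as assumed in [1]. For gains $\mathcal K$ and $L_2$, set $N=L_1A_\zeta-\mathcal K\bar C$ and $J=NF+\mathcal K$. The observer is
$$
\begin{aligned}
\dot\eta&=N\eta+Jy+L_1\big(Bu+Gg(\mathcal T\hat\zeta)+E_f\hat f_a\big), & \hat\zeta&=\eta+Fy,\\
\dot{\hat f}_a&=\beta L_2(\tilde y+\dot{\tilde y}), & \tilde y&=y-\bar C\hat\zeta .
\end{aligned} \tag{5}
$$

Write $\tilde\zeta=\zeta-\hat\zeta$, $\tilde f_a=f_a-\hat f_a$, $e=\operatorname{col}(\tilde\zeta,\tilde f_a)$ and $\tilde g=g(x)-g(x-\mathcal T\tilde\zeta)$. Then $\tilde y=\bar C\tilde\zeta$, and (4) gives $\tilde\zeta=L_1x-\eta$. Since $N\eta+Jy=L_1A_\zeta\hat\zeta+\mathcal K\tilde y$, the error obeys
$$
\begin{aligned}
\dot{\tilde\zeta}&=L_1\big(A_\zeta\tilde\zeta+E_f\tilde f_a+G\tilde g\big)-\mathcal K\bar C\tilde\zeta,\\
\dot{\tilde f}_a&=\dot f_a-\beta L_2\bar C\big(\tilde\zeta+\dot{\tilde\zeta}\big).
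\end{aligned} \tag{6}
$$
These equations determine $\dot e$ as a globally Lipschitz function of $e$, so solutions exist for all $t\ge0$.

### 3.2. LMI formulation

Take $V=e^\top Pe$, where $P=\operatorname{block-diag}(P_1,\beta^{-1}P_2)$ and $P_1,P_2>0$. Parametrise the gains by
$$
\mathcal K=P_1^{-1}R_1^\top,\qquad L_2=P_2^{-1}R_2^\top. \tag{7}
$$
The LMI of [1] is built from $\Sigma_{11}=\mathbb I+\operatorname{He}(S)$, where
$$
S=\begin{bmatrix}P_1L_1A_\zeta-R_1^\top\bar C&P_1L_1E_f\\-R_2^\top\bar CL_1A_\zeta-R_2^\top\bar C&-R_2^\top\bar CL_1E_f\end{bmatrix},
$$
and from the matrices
$$
\mathbb M=[\mathbb O\ \ \bar C^\top R_2],\qquad \mathbb N=[R_1^\top\bar C\ \ \mathbb O],\qquad \Sigma_q=\operatorname{col}(\mathbb O,\beta^{-1}P_2),
$$
$$
\mathbb X=\operatorname{col}_{i,j}\big((WL_1G\mathcal H_{ij})^\top\big),\qquad \mathbb Y(\Phi)=\operatorname{col}_{i,j}\big(g_{ij}[H_i\mathcal T\ \ \mathbb O]\big).
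$$
Here $W=\operatorname{col}(P_1,-R_2^\top\bar C)$ and $\Phi=(g_{ij})\in\mathcal G$. The matrix $\mathcal H_{ij}\in\mathbb R^{m\times\bar n}$ has a one in position $(i,j)$ and zeros elsewhere.

Fix a time. Lemma 1, applied to each $g_i$, gives $\Phi\in\mathcal G$ with $\tilde g=\sum_{i,j}g_{ij}\mathcal H_{ij}H_i\mathcal T\tilde\zeta$. Define
$$
v=\mathcal K\bar C\tilde\zeta,\qquad w=\mathbb Y(\Phi)e,\qquad\text{so that}\qquad P_1v=\mathbb Ne,\qquad \mathbb X^\top w=WL_1G\tilde g. \tag{8}
$$
Multiplying (6) by $P$ and using $Wv=\operatorname{col}(R_1^\top\bar C\tilde\zeta,0)-\mathbb M^\top v$, we get
$$
\begin{aligned}
P\dot e&=W\dot{\tilde\zeta}-\operatorname{col}(0,R_2^\top\bar C\tilde\zeta)+\Sigma_q\dot f_a\\
&=Se+\mathbb M^\top v+\mathbb X^\top w+\Sigma_q\dot f_a .
\end{aligned} \tag{9}
$$

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1–2 and (4) hold. Suppose that $P_1,P_2>0$, matrices $R_1,R_2$, a symmetric matrix $\mathbb Z$ and scalars $\epsilon,\mu>0$ satisfy*
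$$
\Pi(\Phi):=\begin{bmatrix}
\Sigma_{11}&(\mathbb M+\epsilon\mathbb N)^\top&(\mathbb X+\mathbb Z\mathbb Y(\Phi))^\top&\Sigma_q\\
\star&-2\epsilon P_1&\mathbb O&\mathbb O\\
\star&\star&-2\mathbb Z&\mathbb O\\
\star&\star&\star&-\mu\mathbb I
\end{bmatrix}\le0 \tag{10}
$$
*at every vertex $\Phi$ of $\mathcal G$. Then, with the gains (7), the error system (6) with input $\dot f_a$ is $\mathcal H_\infty$ asymptotically stable with level $\sqrt\mu$.*

*Proof.* Since $\Pi$ is affine in $\Phi$, inequality (10) holds on all of $\mathcal G$. At a given time, take $\Phi,v,w$ as in (8) and put $\xi=\operatorname{col}(e,v,w,\dot f_a)$. Block multiplication gives
$$
\begin{aligned}
\xi^\top\Pi(\Phi)\xi={}&2e^\top\big(Se+\mathbb M^\top v+\mathbb X^\top w+\Sigma_q\dot f_a\big)+\|e\|^2-\mu\|\dot f_a\|^2\\
&+2\epsilon\,v^\top(\mathbb Ne-P_1v)+2w^\top\mathbb Z\big(\mathbb Y(\Phi)e-w\big).
\end{aligned} \tag{11}
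$$
The second line is zero by (8). The first term is $2e^\top P\dot e=\dot V$ by (9). Hence
$$
\dot V+\|e\|^2-\mu\|\dot f_a\|^2=\xi^\top\Pi(\Phi)\xi\le0,
$$
and Lemma 2 applies. ∎

**Remark 1.** Condition (10) is the LMI [1, (52)]. There $\mathbb Y(\Phi)$ is written $\mathbb H\Phi$. We orient $\mathbb M$ and $\mathbb N$ as in [1, (36)–(37)], which makes the dimensions agree. The statement in [1] normalises $\underline g_{ij}=0$, prescribes a block pattern for $\mathbb Z>0$, and minimises $\mu$. Theorem 1 allows any box, any symmetric $\mathbb Z$ and any feasible point, so it contains that statement.

## 4. The FAUIO for disturbance-affected systems

### 4.1. Problem statement

Add $E\omega$ to the state equation in (3) and $D\omega$ to the output, and keep the observer (5).

**Assumption 3.** The disturbance $\omega$ is locally absolutely continuous and $\omega,\dot\omega\in\mathcal L_2$.

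Now $\tilde\zeta=L_1x-\eta-FD\omega$ and $\tilde y=\bar C\tilde\zeta+D\omega$. With $v$ as in (8) and $s=\mathcal KD\omega$, the error system is
$$
\begin{aligned}
\dot{\tilde\zeta}&=L_1\big(A_\zeta\tilde\zeta+E_f\tilde f_a+G\tilde g+E\omega\big)-FD\dot\omega-v-s,\\
\dot{\tilde f}_a&=\dot f_a-\beta L_2\bar C\big(\tilde\zeta+\dot{\tilde\zeta}\big)-\beta L_2D(\omega+\dot\omega).
\end{aligned} \tag{12}
$$
Its input is $\bar\omega=\operatorname{col}(\omega,\dot\omega,\dot f_a)$.

### 4.2. LMI formulation

Let $\mathbb D=[R_1^\top D\ \ \mathbb O\ \ \mathbb O]$, so that $P_1s=\mathbb D\bar\omega$. As in [1, (72)], let
$$
\Sigma_\omega=\begin{bmatrix}P_1L_1E-R_1^\top D&-P_1FD&\mathbb O\\-R_2^\top\bar CL_1E-R_2^\top D&R_2^\top\bar CFD-R_2^\top D&\beta^{-1}P_2\end{bmatrix}.
$$
Compared with (9), $P\dot e$ gains the terms
$$
W(L_1E\omega-FD\dot\omega-s)-\operatorname{col}\big(0,R_2^\top D(\omega+\dot\omega)\big).
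$$
Since $Ws=\operatorname{col}(R_1^\top D\omega,0)-\mathbb M^\top s$, it follows that
$$
P\dot e=Se+\mathbb M^\top(v+s)+\mathbb X^\top w+\Sigma_\omega\bar\omega. \tag{13}
$$

**Theorem 2** (corrected form of [1, Theorem 2]). *Let Assumptions 1–3 and (4) hold. Suppose that $P_1,P_2>0$, matrices $R_1,R_2$, a symmetric matrix $\mathbb Z$ and scalars $\epsilon,\delta,\mu>0$ satisfy*
$$
\begin{bmatrix}
\Sigma_{11}&(\mathbb M+\epsilon\mathbb N)^\top&(\mathbb X+\mathbb Z\mathbb Y(\Phi))^\top&\Sigma_\omega&\mathbb M^\top\\
\star&-2\epsilon P_1&\mathbb O&\mathbb O&\mathbb O\\
\star&\star&-2\mathbb Z&\mathbb O&\mathbb O\\
\star&\star&\star&-\mu\mathbb I&\delta\mathbb D^\top\\
\star&\star&\star&\star&-2\delta P_1
\end{bmatrix}\le0 \tag{14}
$$
*at every vertex $\Phi$ of $\mathcal G$. Then, with the gains (7), the error system (12) with input $\bar\omega$ is $\mathcal H_\infty$ asymptotically stable with level $\sqrt\mu$.*

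*Proof.* As before, (14) holds on all of $\mathcal G$. By (13), its quadratic form at $\operatorname{col}(e,v,w,\bar\omega,s)$ equals
$$
\dot V+\|e\|^2-\mu\|\bar\omega\|^2+2\epsilon v^\top(\mathbb Ne-P_1v)+2w^\top\mathbb Z\big(\mathbb Y(\Phi)e-w\big)+2\delta s^\top(\mathbb D\bar\omega-P_1s).
$$
The last three terms are zero, and Lemma 2 applies. ∎

**Remark 2.** Condition (14) differs from the one printed in [1, Theorem 2] only in its last block column and the corresponding row. The printed matrix places a block with $\dim e+\dim\bar\omega$ rows in the block row of $e$, so its dimensions do not match. Assigning those rows to $e$ and $\bar\omega$ gives the column
$$
\operatorname{col}\big(-\mathbb M^\top,\ \mathbb O,\ \mathbb O,\ \delta\,\mathbb D^\top P_1,\ -2\delta P_1\big). \tag{15}
$$
The factor $P_1$ after $\mathbb D^\top$ duplicates the one already contained in $R_1^\top=P_1\mathcal K$. The minus sign on $\mathbb M^\top$ comes from a sign change between (70) and (71) of [1].

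## 5. Testing the printed condition on an example

This section concerns only Remark 2. It shows that feasibility with the column (15) does not imply (1), with or without the extra factor $P_1$.

Consider
$$
\dot x=-2x+2f_a,\qquad y=\operatorname{col}(x,f_s,\omega),
$$
with $g=0$, $m=\bar n=1$ and $\mathcal G=\{0\}$, so that $\mathbb X=\mathbb Y=\mathbb O$. The pair $(A,C)$ is observable, and $E_f$ and $D_f$ have full column rank. The pseudoinverse solution of (4) used in [1] is
$$
L_1=\begin{bmatrix}1/2\\0\end{bmatrix},\qquad F=\begin{bmatrix}1/2&0&0\\0&1&0\end{bmatrix}.
$$
Choose $\beta=P_2=\mathbb Z=1$, $\epsilon=8$, $\delta=\mu=4$, and
$$
P_1=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad R_1^\top=\begin{bmatrix}0&0&1\\0&1&0\end{bmatrix},\qquad R_2^\top=\begin{bmatrix}2&0&-2\end{bmatrix}.
$$
Then $\mathbb D^\top P_1=\mathbb D^\top$, so the extra factor has no effect, and
$$
\Sigma_{11}=\begin{bmatrix}-1&0&1\\0&-1&0\\1&0&-3\end{bmatrix},\qquad \Sigma_\omega=\begin{bmatrix}-1&0&0\\0&0&0\\2&2&1\end{bmatrix}.
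$$

**The printed condition holds.** Take an arbitrary vector $\operatorname{col}(e,v,w,d,s)$, with $e=\operatorname{col}(z_1,z_2,f)$. We have $\mathbb Me=\operatorname{col}(2f,0)$, $\mathbb Ne=\operatorname{col}(0,z_2)$ and $\mathbb Dd=\operatorname{col}(d_1,0)$. With the last column (15), the quadratic form equals
$$
\begin{aligned}
&-(z_1-f+d_1)^2-d_1^2-(f-2d_2)^2-(\tfrac12f-2d_3)^2-(\tfrac12f-4v_1)^2\\
&\qquad-(z_2-8v_2)^2-\tfrac12(f-2d_1+4s_1)^2-32s_2^2-2w^2,
\end{aligned}
$$
which is nonpositive.

**The criterion fails.** For $f_a=0$, system (12) reads
$$
\dot z_1=-z_1+f-\omega,\qquad \dot z_2=-\tfrac14z_2,\qquad \dot f=-2(z_1+\dot z_1)+2(\omega+\dot\omega).
$$
Take $e_0=0$ and $\omega(t)=t\exp(-t/4)$, so that $\|\omega\|_{\mathcal L_2}=4$ and $\|\dot\omega\|_{\mathcal L_2}=1$. The solution has $z_2=0$, $f=2\omega$ and $\dot z_1=\omega-z_1$. Thus $\omega-z_1$ is the convolution of $\dot\omega$ with $\exp(-t)$, and its $\mathcal L_2$ norm is at most $1$. Therefore $\|z_1\|_{\mathcal L_2}\ge3$, and
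$$
\|e\|_{\mathcal L_2}^2\ge9+64=73>68=\mu\|\bar\omega\|_{\mathcal L_2}^2 .
$$
Since $e_0=0$, inequality (1) fails for every $\nu$.

## 6. Conclusion

Along the trajectories of the observer, the quadratic form of the LMI in [1, Theorem 1] equals $\dot V+\|e\|^2-\mu\|\dot f_a\|^2$. The parameters $\epsilon$ and $\mathbb Z$ only multiply the equations defining $v$ and $w$, so the theorem follows without estimating any cross term. One further vector gives the disturbance extension, once its last block column is corrected.
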